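\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\HC}{\mathcal H}
\newcommand{\PC}{\mathcal P}
\newcommand{\E}{\mathbb E}
\newcommand{\I}{\mathbb I}
\newcommand{\M}{\mathcal M}
\newcommand{\Ld}{\mathrm{LDim}}
\newcommand{\Cd}{\mathrm{CDim}}
\newcommand{\Ex}{\mathrm{ExThD}}
\newcommand{\DIS}{\mathrm{DIS}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Hel}{\mathrm{D}_{\mathrm H}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\tp}{\mathrm{top}}

\title{Leaving the Echo Chamber:\\ Online Learning under Replay with Seeded Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
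\maketitle

\begin{abstract}
A learner whose earlier models feed its training stream can fail on classes that are easy to learn from clean data. Dmitriev, Franck, Heinzler and Sanyal proved this for deterministic classifiers and asked what happens when models sample their outputs. We show that the answer depends on whether the learner sees the random seed.

If the seed is hidden, randomisation does not help. If each example carries a seed, which says nothing by itself about the example's origin, then every online learnable class is learnable under replay. The adversary may choose the inputs adaptively and replay any earlier model, as often as it likes. For Littlestone dimension $d$, the optimal worst-case bounds are $\Theta(\sqrt{dT})$ mistakes and $\widetilde\Theta(d^{1/3}T^{2/3})$ agnostic regret. Every class has mistake rate $O(1)$, $\Theta(\sqrt T)$ or $\Theta(T)$, and a new \emph{Commitment dimension} separates the first two cases.

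For a finite class $\PC$ of generative models with a constant amount of min-entropy, the polynomial loss in $T$ disappears. Without distorting its output distribution, the learner attains the replay-free agnostic rate $O(\sqrt{T\log|\PC|})$, and its realisable error is logarithmic in $T$. With hidden seeds, four Bernoulli distributions already force linear error.
\end{abstract}

\section{Introduction}

Training corpora now contain the output of earlier models, and training on that output can degrade later models~\cite{shumailov}. An old model does not stop producing data when its successor is released. The learner must therefore cope with all of its past selves, without knowing which examples are real or how many real examples there are.

Dmitriev et al.~\cite{dfhs} formalised this as \emph{online learning in the replay setting}. Each label is either correct or the prediction of an earlier hypothesis, and the learner is charged only for errors on correct labels. They showed that the optimal mistake bound is the Extended Threshold dimension, up to constants, and that the closure algorithm attains it. This dimension can be infinite for classes of Littlestone dimension two. Once the learner has predicted both labels at a point whose label it does not know, it can never trust that point again.

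Their hypotheses are deterministic, whereas generative models sample. They asked about a replay adversary that can only \emph{sample} from an earlier model, and they also proposed consensus and auditing rules. Behind these proposals lies a general question: is there a mild change to the setting under which everything that is learnable from clean data stays learnable?

We first show that the three proposed relaxations, even taken together, do not achieve this (Theorem~\ref{thm:unseeded}). We then show that a small change to the first one does. A sampling model is a function of its input and a random seed. Suppose that the learner sees this seed, and that real examples come with an independent seed of the same distribution. When inputs do not repeat, the learner can arrange this by using a secret random function of the input as the seed, in the manner of language-model watermarks. The seed does not identify the source of an example, since a real outcome may be exactly what an old model would have produced.

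In this \emph{seeded} setting, the Littlestone dimension again characterises learnability, and we determine the worst-case price of replay (Theorems~\ref{thm:real} and~\ref{thm:agn}). That price comes from having to predict with near certainty. For generative models that never put almost all their mass on one outcome, we construct bounded, signed weights that average to one on real data and cancel the output of \emph{every} earlier model at once. This recovers the replay-free agnostic rate (Theorem~\ref{thm:genagn}). A different use of the same seed gives fast realisable rates (Theorem~\ref{thm:genreal}).

\medskip
\noindent\textbf{Paper Outline:} Table~\ref{tab} lists the results. Section~\ref{sec:tech} defines the setting and works through one class. Section~\ref{sec:gen} treats general classes, and Section~\ref{sec:disc} states what remains open. Full proofs are in the appendices.

\subsection{Related Work}

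\noindent\textbf{Replay and Model Collapse.} Our setting extends that of~\cite{dfhs}, and our lower bounds are quantitative versions of their trap argument. Manurangsi~\cite{man} studies the complexity of computing their dimension. Racca, Valko and Sanyal~\cite{rvs} study replay in language generation in the limit. Amin et al.~\cite{amin} learn VC classes from i.i.d.\ inputs when the previous model supplies each label with a fixed probability. One of their algorithms occasionally deploys a random classifier. Kanabar and Gastpar~\cite{kg} analyse recursive estimation of a discrete distribution given a watermark detector with specified error rates. In contrast, we construct the sampling scheme, pay for any distortion it causes, and allow adaptive inputs and adaptive replay of all earlier models.

\medskip
\noindent\textbf{Watermarking.} Our samplers are built from known ideas. Forbidding a random set of outcomes is the hard red list of Kirchenbauer et al.~\cite{kirch}. Tying outputs to a seed without changing their law appears in~\cite{aar,cgz,kud}. Returning the highest-ranked of several candidates is the idea of tournament sampling~\cite{dat}, and we make the candidates distinct by systematic sampling~\cite{madow}. What we add is the learning guarantees, and lower bounds that hold for every way of using a seed.

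\medskip
\noindent\textbf{Partial Feedback.} Once a random fraction of the real rounds can be certified, the analysis follows that of label-efficient prediction~\cite{cls}. The $\sqrt T$ trade-off resembles apple tasting~\cite{hll}, which also has a trichotomy of rates~\cite{rsrt}. Signed weights are a standard correction for label noise with known rates~\cite{ndrt}. Ours require no knowledge of the replay rate.

\section{Technical Introduction via Rows with a Hole}\label{sec:tech}

\begin{table}[t]
\centering\small
\begin{tabular}{llll}
\toprule
\textbf{Problem} & \textbf{No replay} & \textbf{Unseeded} & \textbf{Seeded}\\
\midrule
Classification, realisable & $\Theta(d)$ & $\Theta(T)$ & $\Theta(\sqrt{dT})$ (Thm~\ref{thm:real})\\
Classification, agnostic & $\widetilde\Theta(\sqrt{dT})$ & $\Theta(T)$ & $\widetilde\Theta(d^{1/3}T^{2/3})$ (Thm~\ref{thm:agn})\\
\midrule
$\kappa$-spread models, agnostic & $O(\sqrt{DT})$ & $\Theta(T)$ & $O(\sqrt{DT/\kappa})$ (Thm~\ref{thm:genagn})\\
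$\kappa$-spread models, realisable & $O(D)$ & $\Theta(T)$ & $O(D^2(D+\log T)/\kappa)$ (Thm~\ref{thm:genreal})\\
\bottomrule
\end{tabular}
\caption{Worst-case bounds over classes with $\Ld(\HC)\le d$, where $2\le d\le T$, or with $\ln|\PC|\le D$, where $D\ge\ln4$. The unseeded column follows from Theorem~\ref{thm:unseeded} and, for $\kappa\le1/5$, Proposition~\ref{prop:bern}.}
\label{tab}
\end{table}

\noindent\textbf{Notation.} Inputs lie in $\X$, and outcomes lie in a countable set $\Y$ with $|\Y|\ge2$. For $V\subseteq\{0,1\}^{\X}$, let $V_{x,y}=\{h\in V:h(x)=y\}$, and let $\DIS(V)$ be the set of points on which two members of $V$ disagree. The Hellinger distance is given by $\Hel^2(p,q)=1-\sum_y\sqrt{p(y)q(y)}$. All classes are nonempty and all strategies are measurable.

\subsection{Problem Setting}

\begin{defn}[Replay with randomised models]
The learner fixes a distribution over \emph{seeds}. A \emph{model} is a map $(x,s)\mapsto g(x,s)\in\Y$, and $g(\cdot\mid x)$ denotes the law of $g(x,s)$ under a random seed. For $t=1,\dots,T$:
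\begin{enumerate}
\item The learner publishes a model $g_t$.
\item Knowing $g_t$ and the history, the adversary picks $x_t$. It also picks either an outcome $y_t$ (a \emph{real} round) or an index $i<t$ (a \emph{replay} round).
\item A fresh independent seed $s_t$ is drawn. In a replay round, $y_t=g_i(x_t,s_t)$.
\item The learner sees $(x_t,y_t,s_t)$ in the \emph{seeded} setting, and $(x_t,y_t)$ in the \emph{unseeded} setting.
\end{enumerate}
The set $R$ of real rounds is never revealed.
\end{defn}

For binary outcomes, the unseeded setting is the Bernoulli variant proposed in~\cite[Section 4]{dfhs}. For a class $\HC\subseteq\{0,1\}^\X$, define
\[
\M_T=\E\sum_{t\in R}\bigl(1-g_t(y_t\mid x_t)\bigr),
\qquad
\Reg_T=\M_T-\E\min_{h\in\HC}\sum_{t\in R}\I\{h(x_t)\ne y_t\}.
\]
In the \emph{realisable} case, the real rounds must be consistent with some $h\in\HC$. As in~\cite{dfhs}, this $h$ may be chosen at the end. In the \emph{agnostic} case, the real outcomes are arbitrary. We write $\M^*_T$ and $\Reg^*_T$ for the respective minimax values.

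\begin{remark}[Where seeds come from]
Suppose that inputs never repeat and that the adversary can access the models only by replaying them. The learner can then draw a secret random function $F$ and deploy the deterministic hypotheses $x\mapsto g_t(x,F(x))$. Each $F(x_t)$ is a fresh seed, so all our upper bounds apply without attaching anything to the data.
\end{remark}

\subsection{Learning Rows with a Hole}\label{sec:row}

On $\X=\mathbb N^2$, let $\HC_{\rm row}$ consist of the zero function and the functions $h_{r,c}(i,j)=\I\{i=r,\ j\ne c\}$. Without replay, two mistakes suffice. Predict $0$ until a mistake reveals $r$, and then predict the indicator of row $r$ until a mistake reveals $c$. Under replay this strategy fails, because it has now predicted both labels throughout the row.

Now let the seed $s$ be uniform on $[0,1]$, and fix $\gamma\le1/2$. Let every model output $1$ if $s<\gamma$, output $0$ if $s>1-\gamma$, and follow the current prediction otherwise. No model ever produces the label $0$ with $s<\gamma$, or the label $1$ with $s>1-\gamma$. An example of either kind is therefore certainly real. Each real example is of one of these kinds with probability $\gamma$, whatever its label.

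If the two-mistake strategy is updated only on these examples, then
\[
\M_T\le 2/\gamma+\gamma T,
\]
which is $O(\sqrt T)$ for the best $\gamma$. We will see that this is optimal for $\HC_{\rm row}$, and that its unseeded rate is $\Theta(T)$.

\section{Algorithms for General Classes}\label{sec:gen}

\subsection{Commitment Dimension}

\begin{defn}[Commitment dimension]
The \emph{commitment game} starts with $V=\HC$ and an empty partial function $f$ from $\X$ to $\{0,1\}$. Before each move, the learner may extend $f$, but it may not change a value already assigned. In a move, the adversary picks $x\in\DIS(V)$ and a label $y$ such that $f(x)$ is undefined or differs from $y$. Then $V$ is replaced by $V_{x,y}$. We define $\Cd(\HC)$ as the supremum of the numbers of moves that the adversary can guarantee.
\end{defn}

If the learner must choose a total $f$ at the start, the value of this game is the Extended Threshold dimension $\Ex(\HC)$ of~\cite{dfhs}. Indeed, by~\cite[Lemma 1]{man}, $\Ex(\HC)\ge N$ if and only if, for every $f:\X\to\{0,1\}$, there are $z_1,\dots,z_N\in\X$ and $h_1,\dots,h_{N+1}\in\HC$ with
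\begin{equation}\label{eq:chain}
h_j(z_i)\ne f(z_i)\ \text{ for all } i<j,
\qquad
h_j(z_j)=f(z_j)\ \text{ for all } j\le N.
\end{equation}
The adversary can always follow a shattered tree, so
\[
\Ld(\HC)\le\Cd(\HC)\le\Ex(\HC).
\]
Both gaps can be arbitrarily large (Appendix~\ref{app:ex}). In particular, $\Cd(\HC_{\rm row})=\infty$.

\subsection{Unseeded Adversary}

We can impose the other two relaxations of~\cite{dfhs} at the same time. Under \emph{$k$-consensus}, $g_i$ may be replayed at $x$ only if at least $k$ earlier models have $g_j(1\mid x)\le g_i(1\mid x)$ and at least $k$ have $g_j(1\mid x)\ge g_i(1\mid x)$. Both counts include $g_i$. For deterministic models, this says that a label must have been predicted $k$ times before it can be replayed. Under an \emph{audit}, $|R|$ must equal a number $r$ known to the learner.

\begin{thm}[Hidden seeds do not help]\label{thm:unseeded}
In the unseeded setting, for $T\ge8$,
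\[
\tfrac1{32}\min\{\Ex(\HC),T\}\le\M^*_T\le\min\{\Ex(\HC),T\}.
\]
Under $k$-consensus with $T\ge8k$, we have $\M^*_T\ge\frac1{32}\min\{\Ex(\HC_{x,y}),T/k\}$ for every nonempty $\HC_{x,y}$. Under an audit, both lower bounds hold with $T$ replaced throughout by $\min\{r,T-r\}$.
\end{thm}

\begin{proof}[Proof sketch]
(Full proof in Appendix~\ref{app:unseeded}.) Suppose two models give noticeably different probabilities at a point of unknown label. Under either label, the adversary can mix real and replayed outcomes so as to produce the same Bernoulli stream.
\end{proof}

Thus $\HC_{\rm row}$ has a linear mistake rate for every fixed $k$ and every fixed real fraction in $(0,1)$.

\subsection{Sampling with a Seed}\label{sec:samplers}

A seed contains independent uniform variables $v\in[0,1)$ and $(U_z)_{z\in\Y}$. We call $U_z$ the \emph{rank} of $z$. Let $p$ be a distribution with $\max_zp(z)\le1/n$. Partition $[0,1)$ into consecutive half-open intervals of lengths $p(z)$. The \emph{candidates} are the outcomes whose intervals contain one of the points $(v+j)/n$, for $0\le j<n$. Let $\tp_n(p)$ be the candidate of highest rank.

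No interval contains two of these points. Hence there are exactly $n$ candidates, and $z$ is among them with probability $np(z)$. It follows that
\begin{equation}\label{eq:density}
\Pr\bigl(\tp_n(p)=z,\ U_z\in \mathrm du\bigr)=p(z)\,n u^{n-1}\,\mathrm du .
\end{equation}
So $\tp_n(p)$ has law $p$, and the law of its rank depends on neither $p$ nor the outcome. We build two samplers from this.

\medskip
\noindent\textbf{The reserving sampler.} For $\gamma\in(0,1]$, reserve the set
\[
Z=\{z:U_z\le\gamma\text{ and }U_z<\sup\nolimits_{z'}U_{z'}\}.
\]
Output $\tp_n(p)$ if it lies outside $Z$, and the first outcome outside $Z$ otherwise. By~\eqref{eq:density}, the output law is pointwise at least $(1-\gamma^n)p$. A replayed outcome never lies in $Z$. Every fixed outcome lies in $Z$ with the same probability $\alpha\in[\gamma/2,\gamma]$, namely $\gamma-\gamma^{|\Y|}/|\Y|$ for finite $\Y$ and $\gamma$ otherwise.

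\medskip
\noindent\textbf{The exact sampler.} For $0<\kappa\le1/2$, call $p$ \emph{$\kappa$-spread} if $\max_zp(z)\le1-\kappa$. Such a $p$ can be written as
\[
p=2\kappa p'+(1-2\kappa)p'',\qquad \max_zp'(z)\le1/2,
\]
with distributions $p'$ and $p''$. Take $p'=p$ if $\max_zp(z)\le1/2$. Otherwise, let $p'$ put mass $1/2$ on the heaviest outcome and divide the rest among the other outcomes in proportion to $p$. In both cases $2\kappa p'\le p$.

Add to the seed an independent bit $B$ with mean $2\kappa$. Output $\tp_2(p')$ if $B=1$, and $\tp_1(p'')$ otherwise. The output law is exactly $p$.

\begin{lem}[Cancelling all replays]\label{lem:cancel}
Suppose every published model uses the exact sampler, and set
\[
w_t=\frac{B_t\,(4-6U_{t,y_t})}{2\kappa}.
\]
Condition on everything before the seed $s_t$ is drawn. For every bounded $\phi:\Y\to\mathbb R$,
\[
\E[w_t\,\phi(y_t)]=
\begin{cases}\phi(y_t)&\text{in a real round,}\\ 0&\text{in a replay round.}\end{cases}
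\]
Moreover, $|w_t|\le2/\kappa$ and $\E w_t^2\le8/\kappa$.
\end{lem}

\begin{proof}
In a real round, the rank of $y_t$ is uniform, and $\int_0^1(4-6u)\,\mathrm du=1$. In a replay round,~\eqref{eq:density} gives
\[
\E[w_t\phi(y_t)]=\sum_z\phi(z)p'(z)\int_0^1(4-6u)\,2u\,\mathrm du=0.
\]
The last two bounds follow from $|4-6u|\le4$ and $\E B_t=2\kappa$.
\end{proof}

\subsection{Seeded Classification}

\begin{thm}[Realisable classification]\label{thm:real}
In the seeded setting, every class $\HC$ satisfies
\[
\tfrac18\sqrt{\min\{\Cd(\HC),\lfloor T/2\rfloor\}}
\;\le\;\M^*_T\;\le\;
\min\Bigl\{2\,\Cd(\HC),\ 3\sqrt{\Ld(\HC)\,T}\Bigr\}.
\]
For fixed $\HC$, as $T\to\infty$,
\[
\M^*_T=
\begin{cases}
O(1)&\text{if }\Cd(\HC)<\infty,\\
\Theta(\sqrt T)&\text{if }\Cd(\HC)=\infty\text{ and }\Ld(\HC)<\infty,\\
\Theta(T)&\text{if }\Ld(\HC)=\infty.
\end{cases}
\]
For each $d\ge2$, there is a class with $\Ld(\HC)\le d$ and $\M^*_T=\Omega(\sqrt{dT})$ for all $T\ge d$.
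\end{thm}

\begin{proof}[Proof sketch]
(Full proof in Appendices~\ref{app:upper} and~\ref{app:lower}.) The square-root upper bound follows Section~\ref{sec:row}. For the lower bound, treat any probability of at least $1-\gamma$ as a commitment. Either the learner pays $\gamma$ in every move of the commitment game, or it commits to both labels at an unresolved point. At such a point, replays imitate real data for about $1/\gamma$ rounds, however the seed is used.
\end{proof}

The square-root bound is a black-box reduction. Any deterministic algorithm with mistake bound $M$, such as the Perceptron, gives $3\sqrt{MT}$ expected mistakes under replay.

\begin{thm}[Agnostic classification]\label{thm:agn}
In the seeded setting, if $\Ld(\HC)\le d$, then
\[
\Reg^*_T=O\bigl((d\log(T+1))^{1/3}T^{2/3}\bigr).
\]
If $\Cd(\HC)=\infty$, then $\Reg^*_T=\Omega(T^{2/3})$. For each $d\ge2$, there is a class with $\Ld(\HC)\le d$ and $\Reg^*_T=\Omega(d^{1/3}T^{2/3})$ for all $T\ge d$.
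\end{thm}

\noindent The proof is given in Appendices~\ref{app:upper} and~\ref{app:lower}.

\subsection{Generative Models}

Let $\PC$ be a finite class of conditional distributions $p(\cdot\mid x)$, with $|\PC|\ge2$. For example, $x$ may be a prompt and $y$ a complete response. The class is $\kappa$-spread if all its conditional distributions are. None of the following bounds depends on $|\Y|$.

\begin{thm}[Agnostic generation]\label{thm:genagn}
Let $\PC$ be $\kappa$-spread, and let the loss $\ell(q,y)\in[0,1]$ be convex in the distribution $q$. There is a seeded learner whose output laws are exact mixtures of members of $\PC$ and which, against every adversary and for every $p\in\PC$, satisfies
\[
\E\sum_{t\in R}\Bigl(\ell\bigl(g_t(\cdot\mid x_t),y_t\bigr)-\ell\bigl(p(\cdot\mid x_t),y_t\bigr)\Bigr)
\le6\sqrt{T\ln|\PC|/\kappa}.
\]
\end{thm}

For constant $\kappa$, this is the usual worst-case rate without replay. The learner runs exponential weights with each loss multiplied by $w_t$.

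These weights leave noise of order $\sqrt T$, so fast rates need another argument. In the \emph{realisable} case, a target $p^*\in\PC$ is fixed in advance. Whenever the adversary picks $x_t$ and declares a real round, $y_t$ is drawn from $p^*(\cdot\mid x_t)$.

\begin{thm}[Realisable generation]\label{thm:genreal}
In the seeded realisable setting, the following hold.
\begin{enumerate}
\item[(a)] If $\PC$ is $\kappa$-spread, a learner using the exact sampler achieves
\[
\E\sum_{t\in R}\Hel^2\bigl(p^*(\cdot\mid x_t),g_t(\cdot\mid x_t)\bigr)
=O\Bigl(\kappa^{-1}\ln^2|\PC|\,\ln(|\PC|T)\Bigr).
\]
\item[(b)] If all probabilities in $\PC$ are at most $1/n$ for an integer $n\ge1$, then for each $\gamma\in(0,1/2]$ there is a learner with
\[
\E\sum_{t\in R}\KL\bigl(p^*(\cdot\mid x_t)\,\|\,g_t(\cdot\mid x_t)\bigr)
\le\frac{2\ln|\PC|}{\gamma}+2\gamma^nT.
\]
\end{enumerate}
\end{thm}

With $n=1$, part~(b) gives $O(\sqrt{T\ln|\PC|}+\ln|\PC|)$ for every finite class. With $n\ge\log_2T$, it gives $4\ln|\PC|+2$. Thus about $\log_2\log_2T$ bits of min-entropy per example suffice to match the replay-free bound $\ln|\PC|$ up to a constant factor. Both theorems are proved in Appendix~\ref{app:generative}.

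Without the seed, the spread condition is not enough (see Appendix~\ref{app:unseeded}).

\begin{prop}\label{prop:bern}
Let $\Y=\{0,1\}$, let there be one input, and let $\PC$ consist of the Bernoulli distributions with means $\theta\in\{\frac15,\frac25,\frac35,\frac45\}$. For every unseeded learner, there are a target $\theta$ and an adversary with
\[
\E\sum_{t\in R}(g_t(1\mid x_t)-\theta)^2\ge(T-1)/900.
\]
Hence the squared-loss regret and the cumulative squared Hellinger error are both $\Omega(T)$.
\end{prop}

\section{Discussion and Open Problems}\label{sec:disc}

Deterministic replay is hard because an old model can imitate a real source exactly. Hidden randomness leaves this possible, since the adversary can mix sources. A visible seed makes imitation detectable whenever the old model was not certain. A classifier must pay for this uncertainty, whereas a spread generative model already has it.

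\medskip
\noindent\textbf{Open questions.} Three gaps remain. First, the cubic dependence on $\ln|\PC|$ in Theorem~\ref{thm:genreal}(a) has no matching lower bound. Second, Theorem~\ref{thm:real} determines the rate in $T$ for every class and the worst-case dependence on $\Ld$, but not the optimal constant for each class. Third, the bounds in Theorem~\ref{thm:agn} differ by a factor of order $\log^{1/3}T$.

\medskip
\noindent\textbf{Extensions of the Seeded Model.} Our upper bounds require the adversary to choose the source before the seed is drawn, and to pass replayed outcomes on unchanged. They do not cover users who edit generated outputs or select among them. Determining how much editing and selection can be tolerated is a natural next step.

\appendix

\section{Appendix: Examples and the Unseeded Setting}

\subsection{Separating the Dimensions}\label{app:ex}

Section~\ref{sec:row} shows that $\Ld(\HC_{\rm row})\le2$. To see that $\Cd(\HC_{\rm row})=\infty$, call a row \emph{fresh} if none of its points has been played. While some fresh row has a point not committed to $0$, the adversary plays that point with label $0$. If there is no such point, it picks a fresh row $r$, which is entirely committed to $0$. It then plays $(r,1),(r,2),\dots$ with label $1$. The move at $(r,j)$ is legal because $h_{r,j}$ and $h_{r,j+1}$ are both still consistent. The same strategy works for the subclass $(\HC_{\rm row})_{x,0}$.

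For the other gap, take the singletons, their complements and the two constant functions on $2N$ points. This class has $\Ex\ge N$~\cite{dfhs}. In the commitment game, the learner can wait for three moves, which involve distinct points, and then commit everywhere to their majority label. Every remaining concept differs from this constant at no more than one point. Hence $\Cd\le4$.

\subsection{Lower Bounds}\label{app:unseeded}

\begin{proof}[Proof of Theorem~\ref{thm:unseeded}]
The closure algorithm of~\cite{dfhs} publishes deterministic models and makes at most $\Ex(\HC)$ mistakes. This gives the upper bound.

We prove the two lower bounds together. If $k=1$, let $V=\HC$. If $k>1$, let $V=\HC_{x,y}$ and play $(x,y)$ as a real example in the first $2k-2$ rounds. Once $g_1,\dots,g_{2k-1}$ are published, let $f(z)=1$ if the median of their probabilities of $1$ at $z$ exceeds $1/2$, and let $f(z)=0$ otherwise. After flipping labels pointwise, we may assume that $f\equiv0$ and that every median is at most $1/2$.

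Take a sequence $z_1,\dots,z_N$ as in~\eqref{eq:chain} for the class $V$, with $N=\min\{\Ex(V),T\}$. From round $2k-1$ to round $\lfloor T/2\rfloor$, let $z$ be the first unplayed point of the sequence.
\begin{itemize}
\item If $g_t(1\mid z)<3/4$, play $(z,1)$ as a real example. The learner loses at least $1/4$.
\item Otherwise, \emph{wait} by repeating the latest real example.
\end{itemize}
The adversary never needs to wait in round $1$, so waiting is always possible. If the sequence is exhausted, it waits until the end.

This phase has at least $T/4$ rounds. Suppose the adversary never waits $k$ times for the same $z$. Then it plays at least $\min\{N,\lfloor T/(4k)\rfloor\}$ points, and the loss is at least $\min\{N,T/k\}/32$.

Suppose instead that it waits $k$ times for some $z$. It then ends the phase. The median model at $z$ has probability $a\le1/2$ of outputting $1$. Among the $k$ models that caused the waiting, take one with the smallest such probability $b$, so that $b\ge3/4$. Both models satisfy the consensus rule. By~\eqref{eq:chain}, both labels of $z$ are consistent with the real rounds so far.

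The adversary picks the true label of $z$ uniformly at random and plays $z$ in each remaining round, independently, as follows.
\begin{itemize}
\item If the label is $1$, the round is real with probability $(5/8-a)/(1-a)\ge1/4$. Otherwise it replays the first model.
\item If the label is $0$, the round is real with probability $1-5/(8b)\ge1/6$. Otherwise it replays the second model.
\end{itemize}
In both cases the observed labels are i.i.d.\ Bernoulli$(5/8)$. The learner's later models are therefore independent of the true label. If it outputs $1$ with probability $q$, its expected loss in that round is at least $\frac12(\frac14(1-q)+\frac16q)\ge\frac1{12}$. At least $T/2$ rounds remain, so the expected loss is at least $T/24$.

Under an audit, run this strategy for $\min\{r,T-r\}$ rounds. Then reach the required count by repeating real examples and replaying median models.
\end{proof}

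\begin{proof}[Proof of Proposition~\ref{prop:bern}]
Draw $\theta$ uniformly and condition on $g_1$. By symmetry, assume that $a=g_1(1\mid x)\le1/2$. With probability $1/2$ we have $\theta\in\{\frac35,\frac45\}$. Given this event and the first outcome, each of the two values has probability at least $1/3$.

If $\theta=\frac35$, make every later round real. If $\theta=\frac45$, make each later round real with probability $(\frac35-a)/(\frac45-a)\ge\frac13$, and replay $g_1$ otherwise. In both cases the later outcomes are i.i.d.\ Bernoulli$(\frac35)$.

Since $(q-\frac35)^2+(q-\frac45)^2\ge\frac1{50}$ for all $q$, each later round costs at least $\frac12\cdot\frac13\cdot\frac13\cdot\frac1{50}=\frac1{900}$ in expectation. Some fixed $\theta$ does at least as badly as the average. Finally, $(q-\theta)^2$ is the expected excess squared loss, and it is at most twice the squared Hellinger distance.
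\end{proof}

\section{Appendix: The Seeded Setting}

We use two facts repeatedly. Say that indicators $A_t$ \emph{certify at rate $\alpha$} if $A_t=0$ in replay rounds and $\Pr(A_t=1)=\alpha$ in real rounds, conditionally on everything before $s_t$ is drawn. For the reserving sampler, $A_t=\I\{y_t\in Z_t\}$ has this property. If $F_t$ is determined before $s_t$, and is bounded or nonnegative, then
\begin{equation}\label{eq:cert}
\E\sum_tA_tF_t=\alpha\,\E\sum_{t\in R}F_t.
\end{equation}
Since $\alpha$ does not depend on $y_t$, certification also leaves the law of a random real outcome unchanged.

Second, let $\pi_t$ be the exponential-weights distribution over $N$ experts with rate $\eta$, for real losses satisfying $|\eta L_t(e)|\le1$. Applying $e^{-u}\le1-u+u^2$ to the total weight gives, for every expert $e$,
\begin{equation}\label{eq:hedge}
\sum_t\bigl(\langle\pi_t,L_t\rangle-L_t(e)\bigr)
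\le\frac{\ln N}{\eta}+\eta\sum_t\langle\pi_t,L_t^2\rangle.
\end{equation}

\subsection{Upper Bounds for Classification}\label{app:upper}

Let $d=\Ld(\HC)$. The case $d=0$ is trivial.

\medskip
\noindent\textbf{The bound $3\sqrt{dT}$.} The Standard Optimal Algorithm is deterministic and makes at most $d$ mistakes on any realisable sequence~\cite{lit}. Feed it only the certified examples, and publish its predictions through the reserving sampler with $n=1$.

By~\eqref{eq:cert}, it errs on at most $d/\alpha\le2d/\gamma$ real rounds in expectation. The sampler adds at most $\gamma$ to the loss in each round. Hence $\M_T\le2d/\gamma+\gamma T$. If $T\ge2d$, take $\gamma=\sqrt{2d/T}$. Otherwise $\M_T\le T\le\sqrt{2dT}$.

\medskip
\noindent\textbf{The bound $2\,\Cd(\HC)$.} Assume $\Cd(\HC)<\infty$. By backward induction, the learner has a strategy that ends the commitment game within $\Cd(\HC)$ moves. Maintain its current state $(V,f)$, and let the seed $s$ be a fair bit. Publish
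\[
g(x,s)=
\begin{cases}
\text{the common label of $V$ at $x$}&\text{if }x\notin\DIS(V),\\
f(x)&\text{if $x\in\DIS(V)$ and $f(x)$ is defined,}\\
s&\text{otherwise.}
\end{cases}
\]
Advance the game whenever $(x_t,y_t)$ is a legal move and $y_t\ne s_t$.

The set $\DIS(V)$ only shrinks, and $f$ is only extended. So at a point of $\DIS(V)$, every earlier model outputs either the seed or the current value of $f$. Only real rounds can therefore advance the game. In particular, $V$ contains every concept consistent with the real rounds.

It follows that every real round with positive loss is a legal move. Each such round advances the game with probability $1/2$. The expected number of these rounds is thus at most $2\,\Cd(\HC)$.

\medskip
\noindent\textbf{The agnostic bound.} By~\cite{bps}, there are $N\le(T+1)^d$ experts, each predicting at time $t$ from $x_1,\dots,x_t$ alone, with the following property. For every input sequence and every $h\in\HC$, some expert agrees with $h$ in all $T$ rounds.

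Let $\ell_t(e)$ be the zero-one loss of expert $e$. Run exponential weights on $A_t\ell_t$, and publish the mixture through the reserving sampler with $n=1$. Write $\Delta_t(e)=\langle\pi_t,\ell_t\rangle-\ell_t(e)$. For $\eta\le1$, inequality~\eqref{eq:hedge} gives
\[
\E\max_e\sum_tA_t\Delta_t(e)\le\frac{\ln N}\eta+\eta\alpha T.
\]
Now consider $S_e=\sum_{t\in R}(\alpha-A_t)\Delta_t(e)$. Its terms are martingale differences of magnitude at most $1$ and conditional variance at most $\alpha$. Thus $\E e^{\eta S_e}\le e^{\eta^2\alpha T}$, and Jensen's inequality gives $\E\max_eS_e\le\ln N/\eta+\eta\alpha T$.

Add the two bounds, divide by $\alpha$, and take $\eta=\sqrt{\ln N/(\alpha T)}$. Including the loss due to the sampler,
\[
\Reg_T\le4\sqrt{T\ln N/\alpha}+\gamma T.
\]
If this $\eta$ exceeds $1$, the bound is trivially true. Taking $\gamma=\min\{1,(\ln N/T)^{1/3}\}$ completes the proof.

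\subsection{Lower Bounds for Classification}\label{app:lower}

A \emph{$\gamma$-trap} is a point $x$ at which both labels are consistent with $\HC$ and the real rounds so far, together with two earlier models $g^0,g^1$ satisfying $g^b(b\mid x)\ge1-\gamma$.

\begin{lem}\label{lem:trap}
Let $\gamma<1/2$ and $1\le n\le\Cd(\HC)$. Within $n$ rounds, and using real examples consistent with $\HC$, the adversary can either inflict loss at least $\gamma n$ or obtain a $\gamma$-trap.
\end{lem}

\begin{proof}
Call $(x,b)$ \emph{endorsed} if some model published so far, including the current one, gives $b$ probability at least $1-\gamma$ at $x$. The adversary simulates the commitment game, with $V$ the set of concepts consistent with the real rounds.

Suppose both labels are endorsed at some $x\in\DIS(V)$. Then at least two models have been published. The adversary spends the current round on an arbitrary replay, after which it has a trap.

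Otherwise, it extends $f$ on $\DIS(V)$ by the endorsed labels. This changes no earlier commitment. It then plays, as a real example, the next move $(x,y)$ of a strategy that guarantees $n$ moves. This pair is not endorsed, so the learner loses more than $\gamma$.
\end{proof}

At a trap, call a seed $s$ \emph{good} if $g^0(x,s)=0$ and $g^1(x,s)=1$. A seed is good with probability at least $1-2\gamma$. In the strategies below, unused rounds are filled with replays, which cost nothing.

\medskip
\noindent\textbf{Realisable case.} Let $n=\min\{\Cd(\HC),\lfloor T/2\rfloor\}$, which we may assume is positive, and let $\gamma=1/(4\sqrt n)$. If Lemma~\ref{lem:trap} yields no trap, the loss is at least $\sqrt n/4$.

Otherwise, draw the true label $b$ of $x$ uniformly, and play $x$ for $m=\lceil\sqrt n\rceil\le n$ rounds. In each round, draw a fair bit $c$. If $c=b$, play the real label. If not, replay $g^c$. With a good seed, the observed label is $c$ in either case.

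Before each of these rounds, all earlier seeds of the phase are good with probability at least $1-2\gamma(m-1)\ge1/2$. On that event, the learner's model is independent of $b$. The round is real with probability $1/2$, so its conditional expected loss is $1/4$. The total expected loss is at least $m/8\ge\sqrt n/8$.

If $\Ld(\HC)=\infty$, a random path in a shattered tree of depth $T$ gives expected loss $T/2$ with no replay. This completes the trichotomy.

\medskip
\noindent\textbf{Agnostic case.} Suppose $\Cd(\HC)=\infty$ and $T\ge2$. Let $n=\lfloor T/2\rfloor$ and $\gamma=\varepsilon=n^{-1/3}/5$. If no trap arises, some concept has zero loss, and the regret is at least $n^{2/3}/5$.

At a trap, draw $b$ uniformly and play $x$ for $n$ rounds, independently, as follows:
\begin{itemize}
\item the real label $b$, with probability $1/2$;
\item the real label $1-b$, with probability $1/2-\varepsilon$;
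\item a replay of $g^{1-b}$, with probability $\varepsilon$.
\end{itemize}
Given a good seed, the label is uniform under both values of $b$. Given any seed, its mean lies in $[\frac12-\varepsilon,\frac12+\varepsilon]\subseteq[\frac14,\frac34]$. Two Bernoulli laws with means in this range have divergence at most $(2\varepsilon)^2/(3/16)\le22\varepsilon^2$. The two laws of the transcript therefore have divergence at most $44\gamma\varepsilon^2n<1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$.

Compare the learner with a concept that fits the earlier real rounds and labels $x$ by $b$. In each round of the phase, the expected regret is $\varepsilon\,\E\,g_t(1-b\mid x)$. Averaged over $b$, this is at least $\frac\varepsilon2(1-\frac12)$. The total is at least $\varepsilon n/4=n^{2/3}/20$.

\medskip
\noindent\textbf{Dependence on $d$.} Let $j=\lfloor d/2\rfloor$, and take the product of $j$ copies of $\HC_{\rm row}$ on disjoint domains. This class has mistake bound $2j$ without replay, so its Littlestone dimension is at most $d$.

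Run the adversaries above on one copy after another, for $\lfloor T/j\rfloor\ge2$ rounds each. Lemma~\ref{lem:trap} and both calculations hold conditionally on any history on the other copies. The concepts chosen for the separate copies combine into one member of the product. Summing gives $\Omega(\sqrt{dT})$ mistakes and $\Omega(d^{1/3}T^{2/3})$ regret. This proves Theorems~\ref{thm:real} and~\ref{thm:agn}.\qed

\subsection{Generative Models}\label{app:generative}

\begin{proof}[Proof of Theorem~\ref{thm:genagn}]
The claim is trivial if $\ln|\PC|>2\kappa T$. Otherwise let $\eta=\sqrt{\kappa\ln|\PC|/(8T)}$, which is at most $\kappa/2$. Run exponential weights over $\PC$ with losses
\[
L_t(p)=w_t\,\ell(p(\cdot\mid x_t),y_t).
\]
The mixture $\sum_p\pi_t(p)p(\cdot\mid x)$ is $\kappa$-spread, so it can be published through the exact sampler.

By Lemma~\ref{lem:cancel}, $|\eta L_t(p)|\le1$, so~\eqref{eq:hedge} applies. Take expectations there. By the same lemma, replay rounds contribute zero to the left side, and real rounds contribute their unweighted losses. The right side is at most
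\[
\frac{\ln|\PC|}{\eta}+\frac{8\eta T}{\kappa}\le6\sqrt{T\ln|\PC|/\kappa}.
\]
By convexity, the loss of the mixture is at most the $\pi_t$-average of the losses of its members.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:genreal}(a)]
The idea is to publish few distinct models, so that a real outcome has a fair chance of differing from all their outputs. Put
\[
K=1+\lfloor\log_{4/3}|\PC|\rfloor,\qquad
\alpha=\frac{2\kappa}{K+1},\qquad
\Lambda=\ln(|\PC|T).
\]

\emph{Certification.} Suppose at most $K$ distinct models have been published, all through the exact sampler. Let $a_t(x,y)$ be the probability, over the seed, that none of them outputs $y$ at $x$.

Condition on $B=1$ and on $v$. Each model then has two candidates, so $y$ is paired with at most $K$ other outcomes. With probability at least $1/(K+1)$, it ranks below all of them, and then no model outputs it. Hence $a_t(x,y)\ge\alpha$.

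If no published model outputs $y_t$ on $(x_t,s_t)$, set $A_t=1$ with probability $\alpha/a_t(x_t,y_t)$, using a private coin. In all other cases set $A_t=0$. These indicators certify at rate exactly $\alpha$.

\emph{The learner.} Let $L_t(p)$ be the likelihood of the certified examples through round $t$. Permanently eliminate $p$ when $L_t(p)<e^{-\Lambda}\max_{q\in\PC}L_t(q)$. The learner works in epochs. An epoch starts with the current survivor set $S$, and ends once fewer than $3|S|/4$ members of $S$ survive. If none survives, the learner keeps its last model for good.

For $p\in S$, let $r_x(p)$ be the smallest $r$ such that more than half of $S$ lies within Hellinger distance $r$ of $p$ at input $x$. Throughout the epoch, the model samples at $x$ from a fixed minimiser of $r_x$. There are at most $K$ epochs, and hence at most $K$ distinct models.

\emph{Survivors are accurate.} Write $\delta_t(p)=\Hel^2(p(\cdot\mid x_t),p^*(\cdot\mid x_t))$. Certified outcomes have law $p^*$, and $(1-\delta)e^\delta\le1$. Therefore both
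\[
\frac{L_t(p)}{L_t(p^*)}
\qquad\text{and}\qquad
\sqrt{\frac{L_t(p)}{L_t(p^*)}}\,\exp\Bigl(\sum_{i\le t}A_i\delta_i(p)\Bigr)
\]
are nonnegative supermartingales starting at $1$. By Ville's inequality and a union bound, with probability at least $1-2/T$ both stay below $e^\Lambda$ for all $p$ and $t$. On this event, $p^*$ is never eliminated, and every $p$ that survives round $t$ satisfies
\begin{equation}\label{eq:surv}
\sum_{i\le t}A_i\delta_i(p)\le\tfrac32\Lambda.
\end{equation}

\emph{Loss in one epoch.} Work on that event. Let $S'$ be the survivor set just before the last certified round of the epoch, so that $|S'|\ge3|S|/4$. Fix a round $t$ of the epoch, and let $r=r_{x_t}(p^*)$.

The minimiser used by the learner has radius at most $r$. Two strict majorities of $S$ intersect, so this minimiser is within distance $2r$ of $p^*$. By the definition of $r$, at least half of $S$ is at distance at least $r$ from $p^*$. At least $|S|/4$ of these members lie in $S'$. The learner's squared Hellinger error at $x_t$ is therefore at most
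\[
4r^2\le\frac{16}{|S|}\sum_{p\in S'}\delta_t(p).
\]
Sum this over the certified rounds of the epoch other than the last, and apply~\eqref{eq:surv}. The result is at most $24\Lambda$, and the last round adds at most $1$.

The failure event adds at most $2$ in expectation. So the expected loss on certified rounds is at most $K(24\Lambda+1)+2$. By~\eqref{eq:cert}, the expected loss on real rounds is at most this quantity divided by $\alpha$, which is $O(K^2\Lambda/\kappa)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:genreal}(b)]
Start from the uniform prior on $\PC$, and let $q_t$ be the posterior mixture given the certified examples before round $t$. Its probabilities are at most $1/n$. Publish it through the reserving sampler with parameters $n$ and $\gamma$.

Let $W_t$ be the posterior weight of $p^*$. Bayes' rule gives
\[
\ln W_{t+1}-\ln W_t=A_t\ln\frac{p^*(y_t\mid x_t)}{q_t(y_t\mid x_t)},
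\]
where the right side is zero when $A_t=0$. The negative part of each increment has expectation at most $1$, since $\ln u\le u$. Also $\ln W_t\le0$, so all these variables are integrable. Summing, and using $W_1=1/|\PC|$, we get
\[
\alpha\,\E\sum_{t\in R}\KL\bigl(p^*(\cdot\mid x_t)\,\|\,q_t(\cdot\mid x_t)\bigr)\le\ln|\PC|.
\]
Finally, $g_t(\cdot\mid x)\ge(1-\gamma^n)q_t(\cdot\mid x)$. Replacing $q_t$ by $g_t$ therefore adds at most $-\ln(1-\gamma^n)\le2\gamma^n$ per round. The claim follows from $\alpha\ge\gamma/2$.
\end{proof}

\end{document}
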